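\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\B}{\mathrm{B}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dbw}{\mathrm{d}_{\mathrm{BW}}}
\newcommand{\PD}{\mathrm{PD}(d)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\abi}{[\alpha I,\beta I]}
\newcommand{\eps}{\varepsilon}

\title{Beyond Eigenvalue Clipping:\\ Every Closed Bures--Wasserstein Convex Set\\ Is a Non-Expansive Retract}
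\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping eigenvalues to an interval does not increase Bures--Wasserstein (BW) distances (Afham, 2026).
This is unexpected on a manifold of non-negative curvature, where the nearest-point map onto a convex set need not even be Lipschitz.
We ask which other constraints can be enforced by a non-expansive map, and we give a complete answer: a closed set of positive definite matrices is a non-expansive retract if and only if it is geodesically convex.
No condition on size, conditioning or generalized geodesics is needed.
The retraction is canonical, and eigenvalue clipping, twirling, diagonal loading and linear shrinkage are all instances of it.
The same construction gives every lower semicontinuous geodesically convex function a non-expansive implicit gradient step at every step size.
We then classify the geodesically convex sets and functions that depend only on the spectrum.
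A set of spectra qualifies exactly when its square roots form a convex set and it is stable under moving two eigenvalues $a,b$ towards each other with $ab(a+b)^2$ held fixed.
Its retraction is then the relative-entropy projection of the spectrum.
Consequences include a sharp eigenvalue inequality for BW barycenters and curvature-free guarantees for projected gradient descent.
The existence result extends, for compact convex sets, to all monotone metrics of quantum information.
\end{abstract}

\section{Introduction}
This article studies two problems about constraints on the Bures--Wasserstein (BW) manifold.
For $P,Q$ in the cone $\PD$ of positive definite matrices, the squared BW distance and the fidelity are
\begin{equation}
\B(P,Q)=\dbw^2(P,Q):=\tr[P+Q]-2\F(P,Q),\qquad \F(P,Q):=\tr\sqrt{P^{1/2}QP^{1/2}} .
\end{equation}
A \emph{retraction} onto $C\subseteq\PD$ is a map $\Pi:\PD\to C$ that fixes each point of $C$.
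It is \emph{non-expansive} if $\B(\Pi(P),\Pi(Q))\le\B(P,Q)$ for all $P,Q$.
Such a map makes an iterate or an estimator feasible without moving it away from any feasible point.

Afham's Projection Lemma~\cite{Afh26} states that clipping eigenvalues to $[\alpha,\beta]$ is a non-expansive retraction onto $\abi:=\{S:\alpha I\le S\le\beta I\}$.
It is the key step in that paper's dimension-free analysis of a unit-step algorithm for the BW barycenter.
Its proof uses the particular shape of the interval, and so it does not reveal whether the interval is exceptional.

\begin{problem}\label{P1}
Which closed sets $C\subseteq\PD$ admit a non-expansive retraction?
\end{problem}

\paragraph{Nearest points do not work.}
Call $C$ \emph{BW-convex} if it contains the BW geodesic between any two of its points.
This condition is easily seen to be necessary.
In non-positive curvature convexity is also sufficient, because the nearest-point map is non-expansive.
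The BW manifold, however, has non-negative curvature with no upper bound~\cite{Tak11}, and there the nearest-point map can fail badly.
For the BW-convex set of diagonal $2\times2$ matrices it is not uniformly continuous on bounded sets (Example~\ref{Ex:diag}).
It can expand distances even when the set is unitarily invariant (Example~\ref{Ex:spec}).

\paragraph{Retracting along straight lines.}
If $S$ is a point of a BW-convex set $C$ nearest to $P$, then the \emph{geodesic} from $S$ to $P$ makes a non-acute angle with every geodesic from $S$ into $C$.
We impose the same angle condition on the \emph{straight segment} from $S$ to $P$.
Writing $T_{S,Q}$ for the unique $T>0$ with $TST=Q$, the condition is
\begin{equation}\label{Eq:VI}
S\in C\qquad\text{and}\qquad \la P-S,\;I-T_{S,Q}\ra\ge0\quad\text{for all }Q\in C .
\end{equation}
We show that \eqref{Eq:VI} has exactly one solution whenever $C$ is nonempty, closed and BW-convex, and that the solution is a non-expansive function of $P$.

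To use this, one has to recognize BW-convex sets.
The constraints that control conditioning depend only on the eigenvalues, which leads to the second problem.

\begin{problem}\label{P2}
Which unitarily invariant sets and functions are BW-convex?
\end{problem}

\subsection{Related Works}
\textbf{Non-expansive maps on Wasserstein space.}
Altschuler, Chewi, Gerber and Stromme~\cite[Prop.~3]{ACGS21} proved that clipping from above is non-expansive, and observed that curvature blocks the usual argument for general convex sets.
The two-sided statement is from~\cite{Afh26}.
Nearest-point maps and proximal maps are non-expansive under total convexity~\cite{CSS23}, which covers backward projections in the convex order~\cite{AJ25,KKN25,DFN26}.
The strongest general result we know is that of Cherf et al.~\cite{CCF+26}, who require only convexity along \emph{generalized} geodesics.
That hypothesis already fails for the spectral floor $\{S\ge\alpha I\}$~\cite[Rem.~3]{ACGS21}.
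Our examples show that it cannot be weakened to geodesic convexity as long as one keeps the nearest-point map.
By changing the map we reach geodesic convexity, which is the exact limit.

\textbf{Retractions in metric geometry.}
The Kirszbraun theorem of Lang and Schroeder~\cite{LS97} gives non-expansive retractions of non-negatively curved spaces onto complete \emph{flat} convex subsets.
Lytchak and Petrunin~\cite{LP21} retract a complete CAT(1) space non-expansively onto any closed convex set lying within distance $\pi/2$ of one of its points.
Our sets may be curved and unbounded, and the ambient space has no upper curvature bound.
The notion of a \emph{sunny} retraction, and its description by a variational inequality, come from the work of Bruck and Reich on smooth Banach spaces~\cite{Bru73,Rei73}.

\textbf{BW-convexity.}
For Euclidean convexity, Problem~\ref{P2} is solved by the theorem of Davis~\cite{Dav57}; see also~\cite{Lew96}.
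For the BW metric we know only of sufficient conditions and individual examples.
These include $-\log\det$ and sums of an increasing convex function of the largest eigenvalues~\cite{HMJG21}, and the functions $\sqrt{\lambda_{\max}}$ and $-\sqrt{\lambda_{\min}}$~\cite{ACGS21}.
Jensen's inequality at barycenters is known in several forms~\cite{AC11,KP17,Par20}.
We need it for extended-valued functions, and include a short proof.

\subsection{Our contributions}
Throughout, ``closed'' means closed relative to $\PD$, or to $(0,\infty)^d$ for sets of spectra.

\paragraph{1. The Retraction Theorem.}
A retraction $\Pi$ is \emph{sunny} if, for every $P$, it maps the whole straight segment from $P$ to $\Pi(P)$ to the point $\Pi(P)$.

\begin{theorem}[Retraction Theorem]\label{Thm:main}
For a nonempty closed set $C\subseteq\PD$, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
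\item $C$ is BW-convex.
\item $C$ contains the barycenter of every finite ensemble in $C$.
\item There is a non-expansive retraction onto $C$.
\item For each $P\in\PD$ there is an $S\in C$ with $\B(S,Q)\le\B(P,Q)$ for all $Q\in C$.
\end{enumerate}
When these hold, \eqref{Eq:VI} has a unique solution $S=\Pi_C(P)$ for each $P\in\PD$, and $\Pi_C$ is the only sunny non-expansive retraction onto $C$.
\end{theorem}

We deduce this from a statement about functions (Theorem~\ref{Thm:resolvent}).
Table~\ref{Tab} lists closed forms.
Its first two rows show that the clip and the twirl, which play different roles in~\cite{Afh26}, come from one construction.
For a general compact $C$, the retraction can be computed from nearest points at a dimension-free rate (Proposition~\ref{Prop:compute}).

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Constraint on $S$ & Retraction $\Pi_C(P)$ & Operation\\
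\midrule
$\alpha I\le S\le\beta I$ & $\mathrm{clip}_{\alpha,\beta}(P)$ & clipping\\
$[S,U]=0$ for all $U\in\mathcal U$ & $\int_{\mathcal U}UPU^\dagger\,dU$ & twirling\\
$\lambda_{\max}(S)\le\kappa_0\lambda_{\min}(S)$ & $\mathrm{clip}_{a,\kappa_0a}(P)$, with trace $\tr P$ & adaptive clipping\\
$\det S\ge c$ & $P+tI$ & diagonal loading\\
$(\det S)^{1/d}\ge\sigma\tr S/d$ & $(1-t)P+t\,(\tr P/d)\,I$ & linear shrinkage\\
$\tr[HS]\le1$ & the solution of $S+t(HS+SH)=P$ & Lyapunov damping\\
\bottomrule
\end{tabular}
\caption{Closed forms, verified in Appendix~\ref{App:closed}.
Here $\mathcal U$ is a compact group of unitaries with its Haar probability measure, $\kappa_0\ge1$, $c>0$, $0<\sigma<1$ and $H\ge0$.
In the last three rows, $t\ge0$ is the least value that makes the output feasible.}
\label{Tab}
\end{table}

\paragraph{2. A classification of spectral constraints.}
For a permutation-invariant set $K\subseteq(0,\infty)^d$, let $C_K$ be the set of matrices with spectrum in $K$, and let $\sqrt K$ be the set of entrywise square roots of points of $K$.
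A \emph{balancing move} replaces two entries $a,b$ of a vector by positive numbers $a',b'$ such that
\begin{equation}\label{Eq:move}
a'b'(a'+b')^2=ab(a+b)^2\qquad\text{and}\qquad|a'-b'|\le|a-b| .
\end{equation}

\begin{theorem}[Spectral Classification]\label{Thm:spectral}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Let $K$ be nonempty, closed and permutation-invariant.
Then $C_K$ is BW-convex if and only if $\sqrt K$ is convex and $K$ is stable under balancing moves.
In that case
\begin{equation}\label{Eq:KL}
\Pi_{C_K}\big(U\diag(\lambda)U^\dagger\big)=U\diag(\rho(\lambda))U^\dagger,\qquad
\rho(\lambda):=\argmin_{\nu\in K}\sum_{k=1}^d(\nu_k-\lambda_k\log\nu_k).
\end{equation}
\item Let $v:(0,\infty)^d\to\R$ be symmetric.
Then $S\mapsto v(\lambda(S))$ is BW-convex if and only if $x\mapsto v(x_1^2,\dots,x_d^2)$ is convex and no balancing move increases $v$.
\end{enumerate}
\end{theorem}

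Up to a constant, the objective in \eqref{Eq:KL} is the unnormalized relative entropy $D(\lambda\|\nu)$.
Evaluating the retraction takes one eigendecomposition and one convex program in the $d$ variables $\sqrt{\nu_k}$.

\paragraph{3. Consequences.}
We obtain a sharp inequality for the two smallest eigenvalues of a barycenter (Corollary~\ref{Cor:floor}) and a maximum principle for all objectives that increase with distances (Corollary~\ref{Cor:max}).
We also show that projected gradient descent attains the Euclidean regret bound on every compact BW-convex set (Corollary~\ref{Cor:regret}).

\paragraph{Techniques.}
The proof in~\cite{Afh26} takes the optimizer of Alberti's variational formula for the two clipped matrices and tests it on the two original ones.
We borrow this step, which shows that solutions of \eqref{Eq:VI} are non-expansive whenever they exist.
The new point is existence.
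At a barycenter the matrices $I-T_{S,Q}$ average to zero, so at least one of the corresponding inequalities in \eqref{Eq:VI} holds there.
This is the covering hypothesis of the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma, which we apply in the manner of Fan~\cite{Fan61}.
For the classification of sets we use Theorem~\ref{Thm:main} in both directions: convexity of $C_K$ becomes the question of whether $\rho$ slows down rotations of the eigenbasis.

\paragraph{Organization.}
Section~\ref{Sec:prelim} recalls the facts we use.
Theorems~\ref{Thm:main} and~\ref{Thm:spectral} are proved in Sections~\ref{Sec:retraction} and~\ref{Sec:spectral}, and their consequences in Section~\ref{Sec:conseq}.
The appendices give the counterexamples for nearest points (Appendix~\ref{App:nearest}), the closed forms (Appendix~\ref{App:closed}) and the extension to other metrics (Appendix~\ref{App:general}).

\section{Mathematical Preliminaries}\label{Sec:prelim}
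Let $d\ge2$.
Matrices may be real or complex; in the real case, read ``orthogonal'' for ``unitary''.
We write $\la X,Y\ra=\mathrm{Re}\tr[X^\dagger Y]$, with norm $\|\cdot\|_{\mathrm F}$, and $|\cdot|$ for the Euclidean norm on $\R^d$.
Powers of vectors, and the product $\odot$, are entrywise.
The facts in this section are standard; see~\cite{BJL19,Tak11}.

\paragraph{The BW manifold.}
The distance $\dbw$ is the Riemannian distance of the unitarily invariant metric given at $S=\diag(\lambda)$ by
\begin{equation}\label{Eq:metric}
\|X\|_S^2=\frac12\sum_{i,j}\frac{|X_{ij}|^2}{\lambda_i+\lambda_j}.
\end{equation}
It extends continuously to positive semidefinite matrices, and $\B(AA^\dagger,A'A'^\dagger)\le\|A-A'\|_{\mathrm F}^2$ for all square matrices $A,A'$.
The Riemannian gradient is $\overline\nabla f(S)=2(GS+SG)$, where $G=\nabla f(S)$, and its squared norm is $4\tr[GSG]$.

The transport map $T=T_{S,Q}$ is the geometric mean $S^{-1}\#Q$.
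It satisfies
\[
T_{Q,S}=T^{-1},\qquad \tr[ST]=\F(S,Q)\le\sqrt{\tr S\,\tr Q},\qquad \B(S,Q)=\tr[(I-T)S(I-T)] .
\]
Since the geometric mean is operator monotone,
\begin{equation}\label{Eq:Tbounds}
\sqrt{\lambda_{\min}(Q)}\;S^{-1/2}\le T_{S,Q}\le\sqrt{\lambda_{\max}(Q)}\;S^{-1/2}.
\end{equation}
The unique minimizing geodesic from $S$ to $Q$ is $\gamma(t)=\gamma_{S,Q}(t)=M_tSM_t$, where $M_t=(1-t)I+tT$ and $t\in[0,1]$.
In particular,
\begin{equation}\label{Eq:geo}
\dot\gamma(0)=(T-I)S+S(T-I),\qquad I-T_{S,\gamma(t)}=t\,(I-T).
\end{equation}
For $\mu\ge0$, a function $V:\PD\to(-\infty,\infty]$ is \emph{$\mu$-BW-convex} if
\[
V(\gamma_{S,Q}(t))\le(1-t)V(S)+tV(Q)-\tfrac\mu2t(1-t)\B(S,Q)
\]
for all $t\in[0,1]$ and all $S,Q$ in $\dom V:=\{V<\infty\}$.
When $\mu=0$ we say \emph{BW-convex}.

\paragraph{The tangent inequality.}
The Euclidean gradient of $\B(\cdot,Q)$ at $S$ is $I-T_{S,Q}$.
Alberti's formula~\cite{Alb83,BJL19} states that
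\[
\B(P,P')=\max_{Y>0}\ \la P,I-Y\ra+\la P',I-Y^{-1}\ra ,
\]
with the maximum attained at $Y=T_{P,P'}$.
Hence $\B$ is jointly convex in the ordinary sense.
The choice $Y=T_{S,S'}$ is optimal for the pair $(S,S')$ and admissible for $(P,P')$, so for all $P,P',S,S'\in\PD$,
\begin{equation}\label{Eq:tangent}
\B(P,P')\ \ge\ \B(S,S')+\la P-S,\,I-T_{S,S'}\ra+\la P'-S',\,I-T_{S',S}\ra .
\end{equation}

\paragraph{Barycenters.}
Given $R_1,\dots,R_n\in\PD$ and a probability vector $w$, the function $\sum_iw_i\B(\cdot,R_i)$ has a unique minimizer $S_w\in\PD$, the \emph{barycenter}~\cite{AC11,BJL19}.
It is the unique solution of
\begin{equation}\label{Eq:bary}
\textstyle\sum_iw_iT_{S,R_i}=I .
\end{equation}
By \eqref{Eq:Tbounds} and \eqref{Eq:bary}, $S_w$ lies in every interval $\abi$, with $0<\alpha\le\beta$, that contains all the $R_i$.
Compactness of this interval and uniqueness imply that $w\mapsto S_w$ is continuous.
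The point $\gamma_{S,Q}(t)$ is the barycenter of $S$ and $Q$ with weights $(1-t,t)$.
In particular, $\abi$ is BW-convex.

\section{The Retraction onto a BW-Convex Set}\label{Sec:retraction}

\subsection{Jensen's inequality at the barycenter}
We first pass from averages of two points to averages of many.

\begin{lemma}\label{Lem:jensen}
Let $V$ be lower semicontinuous and BW-convex, and let $R_1,\dots,R_n\in\dom V$.
Then $V(S_w)\le\sum_iw_iV(R_i)$ for every probability vector $w$.
\end{lemma}
\begin{proof}
Put $\bar v=\sum_iw_iV(R_i)$, and choose an interval $\abi$ containing all the $R_i$.
On the nonempty closed set $E=\{(S,s)\in\abi\times\R: s\ge V(S)\}$, the function
\[
\textstyle\Psi(S,s)=\sum_iw_i\B(S,R_i)+(s-\bar v)^2
\]
has compact sublevel sets, so it attains its minimum at some $(S,s)$.
Write $T_j=T_{S,R_j}$ and $\overline T=\sum_jw_jT_j$.
For each $j$, the curve $t\mapsto\big(\gamma_{S,R_j}(t),\,(1-t)s+tV(R_j)\big)$ stays in $E$.
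Differentiating $\Psi$ along it at $t=0$ gives
\[
\la I-\overline T,\ (T_j-I)S+S(T_j-I)\ra+2(s-\bar v)(V(R_j)-s)\ge0 .
\]
Averaging over $j$ with weights $w_j$, we obtain
\[
-2\tr[(I-\overline T)S(I-\overline T)]-2(s-\bar v)^2\ge0 .
\]
Therefore $\overline T=I$ and $s=\bar v$.
By \eqref{Eq:bary} we have $S=S_w$, and so $V(S_w)\le\bar v$.
\end{proof}

\subsection{A non-expansive implicit step}
The next theorem contains the main work.
When $V$ is the indicator function of $C$, its defining inequality is \eqref{Eq:VI}.

\begin{theorem}[Implicit step]\label{Thm:resolvent}
Let $V$ be lower semicontinuous and $\mu$-BW-convex, with $\mu\ge0$ and $\dom V\neq\emptyset$, and let $\tau>0$.
For each $P\in\PD$ there is a unique $S=J_\tau(P)\in\dom V$ such that
\begin{equation}\label{Eq:VIf}
\la P-S,\,I-T_{S,Q}\ra\ \ge\ 2\tau\,(V(S)-V(Q))\qquad\text{for all }Q\in\dom V .
\end{equation}
For all $P,P'\in\PD$ and $Q\in\dom V$,
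\begin{align}
(1+2\tau\mu)\,\B(J_\tau(P),J_\tau(P'))&\le\B(P,P'),\label{Eq:contr}\\
(1+\tau\mu)\,\B(J_\tau(P),Q)+2\tau\big(V(J_\tau(P))-V(Q)\big)&\le\B(P,Q).\label{Eq:EVI}
\end{align}
\end{theorem}
\begin{proof}
\emph{Step 1: the estimates and uniqueness.}
Let $S$ solve \eqref{Eq:VIf}.
Apply \eqref{Eq:VIf} with $\gamma_{S,Q}(t)$ in place of $Q$, use \eqref{Eq:geo} and the convexity of $V$, divide by $t$, and let $t\downarrow0$.
This gives
\begin{equation}\label{Eq:VIstrong}
\la P-S,\,I-T_{S,Q}\ra\ge2\tau(V(S)-V(Q))+\tau\mu\,\B(S,Q).
\end{equation}
Let $S'$ be a solution for $P'$.
Bound the last two terms of \eqref{Eq:tangent} by \eqref{Eq:VIstrong}, once for $(P,S)$ with $Q=S'$ and once for $(P',S')$ with $Q=S$.
The values of $V$ cancel, and \eqref{Eq:contr} follows.
Taking $P=P'$ proves uniqueness.
Taking instead $P'=S'=Q$ in \eqref{Eq:tangent} proves \eqref{Eq:EVI}.

\emph{Step 2: compactness.}
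For $Q\in\dom V$ define
\[
G(Q)=\big\{S\in\PD:\ 2\tau V(S)\le2\tau V(Q)+\la P-S,I-T_{S,Q}\ra\big\}\subseteq\dom V .
\]
We must show that these sets have a common point.
Each is closed in $\PD$ by lower semicontinuity, and we claim that each is compact.

Choose $r>0$ such that $V\ge V(Q)-1$ at all points within BW distance $r$ of $Q$.
Convexity along the geodesic from $Q$ to $S$ gives $V(Q)-V(S)\le1+\dbw(S,Q)/r$ for every $S$.
Also $\dbw(S,Q)\le\sqrt{\tr S}+\sqrt{\tr Q}$.
For $S\in G(Q)$ and $T=T_{S,Q}$, expanding the inner product therefore yields
\[
\tr S+\la P,T\ra\ \le\ \tr P+\F(S,Q)+2\tau(V(Q)-V(S))\ \le\ c\,(1+\sqrt{\tr S}),
\]
where $c$ does not depend on $S$.
Both terms on the left are positive, so both are bounded on $G(Q)$.
Since $P>0$, there is a constant $c'$ with $T\le c'I$ on $G(Q)$.
Then $S=T^{-1}QT^{-1}\ge\lambda_{\min}(Q)\,c'^{-2}I$.
Thus $G(Q)$ lies in a compact spectral interval, which proves the claim.

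\emph{Step 3: finite intersections.}
By Step 2 it suffices to show that $G(R_1)\cap\dots\cap G(R_n)\ne\emptyset$ for any $R_1,\dots,R_n\in\dom V$.
Let $A_i$ be the set of probability vectors $w$ with $S_w\in G(R_i)$.
It is closed because $w\mapsto S_w$ is continuous.
For each $w$, equation \eqref{Eq:bary} and Lemma~\ref{Lem:jensen} give
\[
\sum_iw_i\Big[\la P-S_w,\,I-T_{S_w,R_i}\ra+2\tau\big(V(R_i)-V(S_w)\big)\Big]\ \ge\ 0 .
\]
So $w\in A_i$ for some index $i$ with $w_i>0$.
The KKM lemma~\cite{KKM29} states that closed subsets $A_1,\dots,A_n$ of the probability simplex with this property have a common point $w$.
For that $w$, the barycenter $S_w$ belongs to every $G(R_i)$.
\end{proof}

\begin{remark}
Suppose that $V$ is finite and differentiable.
Testing \eqref{Eq:VIf} with $Q=(I+tX)S(I+tX)$, for Hermitian $X$ and $t\to0$, gives $P=S+\tau\overline\nabla V(S)$.
So $J_\tau$ is the ordinary backward Euler step, in matrix coordinates, for the BW gradient flow of $V$.
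\end{remark}

\subsection{Proof of the Retraction Theorem}
\begin{proof}[Proof of Theorem~\ref{Thm:main}]
(i)$\Rightarrow$(iii).
Apply Theorem~\ref{Thm:resolvent} to the function equal to $0$ on $C$ and to $\infty$ elsewhere.
It shows that \eqref{Eq:VI} has a unique solution $\Pi_C(P)$ and that $\Pi_C$ is non-expansive.
If $P\in C$, then $S=P$ solves \eqref{Eq:VI}, so $\Pi_C$ is a retraction.

(iii)$\Rightarrow$(iv).
Let $S$ be the image of $P$ under the retraction.

(iv)$\Rightarrow$(ii).
Apply (iv) to the barycenter $P=S_w$ of an ensemble in $C$.
The resulting $S\in C$ also minimizes $\sum_iw_i\B(\cdot,R_i)$, so $S=S_w$.

(ii)$\Rightarrow$(i).
Points of geodesics are barycenters of two matrices.

Replacing $P$ by $S+t(P-S)$, with $t\in[0,1]$, multiplies the inner product in \eqref{Eq:VI} by $t$.
Hence $\Pi_C$ is sunny.
Conversely, let $\Pi$ be a sunny non-expansive retraction onto $C$, and let $S=\Pi(P)$.
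For $Q\in C$ and $t\in[0,1]$ we then have $\B(S,Q)\le\B(S+t(P-S),Q)$.
Differentiating at $t=0$ gives \eqref{Eq:VI}, so $\Pi=\Pi_C$.
\end{proof}

\begin{remark}[Symmetries and cones]\label{Rem:equiv}
By uniqueness, $\Pi_C(UPU^\dagger)=U\Pi_C(P)U^\dagger$ for every unitary $U$ with $UCU^\dagger=C$.
If $C$ is a cone, the choice $Q=c^2S$ in \eqref{Eq:VI} gives $(1-c)\tr[P-S]\ge0$ for all $c>0$.
In that case $\Pi_C$ preserves the trace, and so it never decreases fidelity.
\end{remark}

\subsection{Computing the retraction}
The existence proof is topological, but the retraction is also the limit of a simple iteration.
We alternate nearest-point projection with averaging towards $P$, as in Halpern's method~\cite{Hal67}.

\begin{prop}\label{Prop:compute}
Let $C\subseteq\abi$ be nonempty, closed and BW-convex, and let $P\in\abi$.
Put $\kappa=\beta/\alpha$ and $D=\max_{S\in C}\dbw(P,S)$.
Starting from any $S_0\in C$, let $S_{k+1}$ be any point of $C$ that is BW-nearest to $(1-\eta_k)S_k+\eta_kP$, where $\eta_k=2/(k+2)$.
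Then
\[
\B(S_k,\Pi_C(P))\le\frac{4\kappa^{3/2}D^2}{k+2}\qquad\text{for all }k\ge1 .
\]
\end{prop}
\begin{proof}
Write $\hat P=\Pi_C(P)$ and $e_k=\B(S_k,\hat P)$.
Fix $k$, and put $\eta=\eta_k$, $S=S_{k+1}$, $T=T_{S,\hat P}$,
\[
Z=(1-\eta)S_k+\eta P,\qquad \hat Z=(1-\eta)\hat P+\eta P,\qquad X=T_{S,Z}-I .
\]
Then $Z-S=XS+SX+XSX$ and $\tr[XSX]=\B(Z,S)$.
Since $S$ is nearest to $Z$, differentiating $\B(\cdot,Z)$ along $\gamma_{S,\hat P}$ gives $\la XS+SX,I-T\ra\ge0$.
By \eqref{Eq:Tbounds} we have $T\le\sqrt\kappa\,I$.
Hence $\la Z-S,I-T\ra\ge-\sqrt\kappa\,\B(Z,S)$.
Also $\la\hat Z-\hat P,I-T_{\hat P,S}\ra\ge0$ by \eqref{Eq:VI}.
The tangent inequality, joint convexity and the choice of $S$ now give
\[
e_{k+1}\le\B(Z,\hat Z)+\sqrt\kappa\,\B(Z,S)\le(1-\eta)e_k+\sqrt\kappa\,\B(Z,S_k).
\]
The interval $\abi$ is both convex and BW-convex.
So for $Q,Q'$ in it, \eqref{Eq:metric} gives $4\alpha\B(Q,Q')\le\|Q-Q'\|_{\mathrm F}^2\le4\beta\B(Q,Q')$.
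It follows that $\B(Z,S_k)\le\eta^2\kappa D^2$.
With $c=\kappa^{3/2}D^2$ we obtain $e_{k+1}\le(1-\eta_k)e_k+\eta_k^2c$.
Thus $e_1\le c$, and $e_k\le4c/(k+2)$ implies $e_{k+1}\le4c(k+1)/(k+2)^2\le4c/(k+3)$.
\end{proof}

\section{Classification of Spectral Sets and Functions}\label{Sec:spectral}

\subsection{The cost of rotating the eigenbasis}
For $i<j$ and $\lambda,x\in(0,\infty)^d$, define
\[
\Delta_{ij}(\lambda)=\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j},\qquad
W_{ij}(x)=-x\odot(\nabla\Delta_{ij})(x^2)=-\tfrac12\nabla_x\big[\Delta_{ij}(x^2)\big].
\]
The function $\Delta_{ij}$ is convex.
The first lemma below identifies it as the squared speed of a rotation in the $(i,j)$ plane.
The equation of motion \eqref{Eq:EL} is of the Calogero--Moser type familiar from orbit spaces~\cite{AKLM03}.

\begin{lemma}[Speed formula]\label{Lem:speed}
Let $S(t)=U(t)\diag(x(t)^2)U(t)^\dagger$, with $U(t)$ unitary and $x(t)\in(0,\infty)^d$, and put $\Omega=U^\dagger\dot U$.
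Wherever $U$ and $x$ are differentiable,
\begin{equation}\label{Eq:speed}
\|\dot S\|_S^2=|\dot x|^2+\sum_{i<j}|\Omega_{ij}|^2\Delta_{ij}(x^2).
\end{equation}
Every geodesic $\gamma_{P,Q}$ has this form with $U$ and $x$ real analytic, and then
\begin{equation}\label{Eq:EL}
\ddot x=-\sum_{i<j}|\Omega_{ij}|^2\,W_{ij}(x).
\end{equation}
\end{lemma}
\begin{proof}
The matrix $U^\dagger\dot SU$ has diagonal entries $2x_i\dot x_i$ and off-diagonal entries $\Omega_{ij}(x_j^2-x_i^2)$.
Substituting these into \eqref{Eq:metric} gives \eqref{Eq:speed}.
A geodesic is polynomial in $t$.
By Rellich's theorem~\cite[\S II.6]{Kat76}, an analytic one-parameter family of Hermitian matrices has analytic (unordered) eigenvalues and an analytic orthonormal eigenbasis.
The geodesic minimizes the integral of \eqref{Eq:speed} among curves with the same endpoints, and in particular among those with the same $U$.
The Euler--Lagrange equation for $x$ is \eqref{Eq:EL}.
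\end{proof}

The second lemma shows that balancing moves are steepest descent for this cost.

\begin{lemma}[Balancing flow]\label{Lem:flow}
Let $\dot x=W_{ij}(x)$ with $x(0)^2=\lambda$.
Up to exchanging the entries $i$ and $j$, the results of balancing moves on these two entries of $\lambda$ are exactly the points in the closure of $\{x(t)^2:t\ge0\}$.
\end{lemma}
\begin{proof}
Only $a=x_i^2$ and $b=x_j^2$ vary, and they satisfy
\begin{equation}\label{Eq:ab}
\dot a=-\frac{2(a-b)}{(a+b)^2}\,a(a+3b),\qquad \dot b=\frac{2(a-b)}{(a+b)^2}\,b(3a+b).
\end{equation}
Hence
\begin{equation}\label{Eq:conserved}
\frac{d}{dt}\log(ab)=\frac{4(a-b)^2}{(a+b)^2},\qquad\frac{d}{dt}\log(a+b)=-\frac{2(a-b)^2}{(a+b)^2},
\end{equation}
so $ab(a+b)^2$ is conserved.
The equilibria are the points with $a=b$.
If $a>b$ initially, then $a$ decreases and $b$ increases, and they converge to a common limit.
Finally, $ab(a+b)^2$ is strictly increasing in each variable, so a point on one of its level curves is determined by $a-b$.
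\end{proof}

\subsection{Spectral sets}
\begin{proof}[Proof of Theorem~\ref{Thm:spectral}(a)]
The geodesic from $\diag(y^2)$ to $\diag(z^2)$ is $\diag(((1-t)y+tz)^2)$, and its length is $|y-z|$.
So $\sqrt K$ is convex if and only if $\diag(K)$ is BW-convex, and this holds whenever $C_K$ is BW-convex.
We may therefore assume throughout that $\sqrt K$ is convex.

Apply Theorem~\ref{Thm:main} to $\diag(K)$ and $P=\diag(\lambda)$.
It gives a unique $y\in\sqrt K$ such that
\begin{equation}\label{Eq:VIvec}
\sum_k\frac{\lambda_k-y_k^2}{y_k}\,(y_k-z_k)\ge0\qquad\text{for all }z\in\sqrt K .
\end{equation}
This is the optimality condition for minimizing the strictly convex function $\sum_k(y_k^2-2\lambda_k\log y_k)$ over $\sqrt K$.
Hence $\rho$ is well defined by \eqref{Eq:KL}, and $\rho(\lambda)=y^2$.
The map $\rho$ is a sunny retraction onto $K$ that commutes with permutations, and
\begin{equation}\label{Eq:rhoLip}
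\big|\sqrt{\rho(\lambda)}-\sqrt{\rho(\lambda')}\big|\le\big|\sqrt\lambda-\sqrt{\lambda'}\big| .
\end{equation}
We show that stability under balancing moves and BW-convexity are both equivalent to
\begin{equation}\label{Eq:star}
\Delta_{ij}(\rho(\lambda))\le\Delta_{ij}(\lambda)\qquad\text{for all }\lambda\text{ and all }i<j .
\end{equation}

\emph{Stability implies \eqref{Eq:star}.}
Let $y^2=\rho(\lambda)$.
By Lemma~\ref{Lem:flow}, the integral curve $z(t)$ of $W_{ij}$ starting at $y$ stays in $\sqrt K$.
Insert $z(t)$ into \eqref{Eq:VIvec} and differentiate at $t=0$.
This gives $\la\lambda-y^2,(\nabla\Delta_{ij})(y^2)\ra\ge0$, and \eqref{Eq:star} follows because $\Delta_{ij}$ is convex.

\emph{\eqref{Eq:star} implies stability.}
Let $y\in\sqrt K$, and let $u$ be an outer normal at $y$, meaning that $\la u,z-y\ra\le0$ for all $z\in\sqrt K$.
For small $\eps>0$, the vector $\lambda=y^2+\eps\,y\odot u$ is positive and satisfies \eqref{Eq:VIvec}, so $\rho(\lambda)=y^2$.
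Differentiating \eqref{Eq:star} at $\eps=0$ gives $\la u,W_{ij}(y)\ra\le0$.

This is Nagumo's condition for invariance, and we recall the argument.
Let $\dot x=W_{ij}(x)$ with $x(0)\in\sqrt K$, and let $y(t)$ be the Euclidean projection of $x(t)$ onto the closure of $\sqrt K$ in $\R^d$.
For small $t$, the point $y(t)$ is close to $x(0)$, so it has positive entries and lies in $\sqrt K$.
Since $x-y$ is an outer normal at $y$ and $W_{ij}$ is locally Lipschitz,
\[
\tfrac{d}{dt}|x-y|^2=2\la x-y,W_{ij}(x)\ra\le2\la x-y,W_{ij}(x)-W_{ij}(y)\ra\le c\,|x-y|^2 .
\]
By Gr\"onwall's inequality, $x(t)\in\sqrt K$ for small $t\ge0$.
As $K$ is closed, this extends to all $t\ge0$ and to the limit point.
Lemma~\ref{Lem:flow} now gives stability.

\emph{\eqref{Eq:star} implies BW-convexity.}
Define $\Pi(U\diag(\lambda)U^\dagger)=U\diag(\rho(\lambda))U^\dagger$.
Since $\rho$ commutes with permutations, it sends equal entries to equal entries, and $\Pi$ does not depend on the choice of eigendecomposition.
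It is a sunny retraction onto $C_K$.
Write the geodesic from $P$ to $Q$ as in Lemma~\ref{Lem:speed}.
Its image under $\Pi$ has the same $U(t)$, with $x(t)$ replaced by the Lipschitz curve $y(t)=\sqrt{\rho(x(t)^2)}$.
We have $|\dot y|\le|\dot x|$ almost everywhere by \eqref{Eq:rhoLip}, and $\Delta_{ij}(y^2)\le\Delta_{ij}(x^2)$ by \eqref{Eq:star}.
By \eqref{Eq:speed}, the image has length at most $\dbw(P,Q)$.
So $\Pi$ is non-expansive.
Theorem~\ref{Thm:main} shows that $C_K$ is BW-convex and that $\Pi=\Pi_{C_K}$, which is \eqref{Eq:KL}.

\emph{BW-convexity implies \eqref{Eq:star}.}
By Remark~\ref{Rem:equiv}, the matrix $\Pi_{C_K}(\diag(\lambda))$ commutes with every diagonal sign matrix, so it is diagonal.
It satisfies \eqref{Eq:VI} for all $Q\in\diag(K)$, so it equals $\diag(\rho(\lambda))$.
Let $U(t)$ be the rotation by angle $t$ in the $(i,j)$ plane.
The non-expansive map $\Pi_{C_K}$ sends the curve $U(t)\diag(\lambda)U(t)^\dagger$ to the curve $U(t)\diag(\rho(\lambda))U(t)^\dagger$.
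Their squared speeds are $\Delta_{ij}(\lambda)$ and $\Delta_{ij}(\rho(\lambda))$, which proves \eqref{Eq:star}.
\end{proof}

\subsection{Spectral functions}
\begin{proof}[Proof of Theorem~\ref{Thm:spectral}(b)]
Put $\phi(x)=v(x^2)$.
If $v\circ\lambda$ is BW-convex, restricting it to diagonal matrices shows that $\phi$ is convex, and hence continuous.
The sublevel sets of $v\circ\lambda$ are then closed and BW-convex.
By part (a), no balancing move increases $v$.

For the converse, let $g$ be a subgradient of $\phi$ at a point $x$, and let $z(s)$ be the integral curve of $W_{ij}$ from $x$.
Then $\la g,z(s)-x\ra\le\phi(z(s))-\phi(x)\le0$ for $s\ge0$, so $\la g,W_{ij}(x)\ra\le0$.
Now write a geodesic as in Lemma~\ref{Lem:speed}, and put $\psi(t)=\phi(x(t))$.
For $t\in(0,1)$ and a subgradient $g$ at $x(t)$, equation \eqref{Eq:EL} gives
\[
\liminf_{h\to0}\frac{\psi(t+h)+\psi(t-h)-2\psi(t)}{h^2}\ \ge\ \la g,\ddot x(t)\ra\ \ge\ 0 .
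\]
A continuous function with this property is convex.
Indeed, for $\eps>0$ and any affine $\ell$, the function $\psi(t)+\eps t^2-\ell(t)$ has no interior local maximum.
\end{proof}

The balancing condition is not implied by the convexity of $\phi$.
For $0<p<\frac12$, the function $-\tr S^p$ is BW-convex on diagonal matrices.
By \eqref{Eq:ab}, its derivative along the flow has the sign of $a^p(a+3b)-b^p(3a+b)$ when $a>b$.
This is positive when $b/a$ is small, so the function is not BW-convex on $\PD$.

\section{Consequences for Barycenters and Projected Gradient Descent}\label{Sec:conseq}

\paragraph{A sharp spectral floor.}
The bound $\sqrt{\lambda_{\min}(S_w)}\ge\sum_iw_i\sqrt{\lambda_{\min}(R_i)}$ of~\cite{ACGS21} supplies the refined floor used in~\cite{Afh26}.
The classification shows how far it extends to the two smallest eigenvalues $\lambda_1\le\lambda_2$.
For $\theta\in[0,1]$, define the mean
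\[
m_\theta(a,b)=\big(\sqrt{ab}\,\big)^{1-\theta}\Big(\frac{a+b}2\Big)^{\theta},\qquad m_\theta(S):=m_\theta(\lambda_1(S),\lambda_2(S)).
\]

\begin{cor}\label{Cor:floor}
Every barycenter satisfies
\[
\sqrt{m_{1/2}(S_w)}\ \ge\ \sum_iw_i\sqrt{m_{1/2}(R_i)} .
\]
For each $\theta>\frac12$ there is an ensemble of two matrices with $m_\theta(S_w)<\min_im_\theta(R_i)$.
\end{cor}
\begin{proof}
Write $m=m_{1/2}$, so that $4m(a,b)^4=ab(a+b)^2$.
In the coordinates
\begin{equation}\label{Eq:pq}
p=\frac{x_1+x_2}2,\quad q=\frac{x_1-x_2}2,\qquad\text{we have}\qquad\sqrt{m(x_1^2,x_2^2)}=(p^4-q^4)^{1/4}.
\end{equation}
This function is concave on $\{p>|q|\}$, because $\{(p,q,s):(q^4+s^4)^{1/4}\le p\}$ is a convex cone.
Since $m$ increases in each variable, $\sqrt{m(S)}=\min_{i\ne j}\sqrt{m(\lambda_i,\lambda_j)}$, which is therefore concave in $\sqrt\lambda$.
A balancing move on the entries $i,j$ preserves $m(\lambda_i,\lambda_j)$ and does not lower $\min(\lambda_i,\lambda_j)$.
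So it does not lower the minimum over all pairs.
By Theorem~\ref{Thm:spectral}(b), $-\sqrt{m(S)}$ is BW-convex, and Lemma~\ref{Lem:jensen} gives the inequality.

For $\theta>\frac12$, note that $m_\theta=m^{2-2\theta}\,((a+b)/2)^{2\theta-1}$.
By \eqref{Eq:conserved}, the balancing flow on two distinct smallest eigenvalues strictly decreases $m_\theta(S)$.
By Theorem~\ref{Thm:spectral}(a), some set $\{S:m_\theta(S)\ge c\}$ is not BW-convex, and this is the second claim.
\end{proof}

\paragraph{A maximum principle.}
For harmonic maps into Wasserstein space, a maximum principle under convexity along generalized geodesics is due to Lavenant~\cite{Lav19}.
For finite configurations in $\PD$, geodesic convexity is enough and the form of the energy is immaterial.

\begin{cor}\label{Cor:max}
Let $C$ be closed and BW-convex, and let $R_1,\dots,R_n\in C$.
Let $\mathcal E(S_1,\dots,S_N)$ be any non-decreasing function of the numbers $\B(S_k,S_l)$ and $\B(S_k,R_i)$.
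Then applying $\Pi_C$ to every $S_k$ does not increase $\mathcal E$.
In particular, if $\mathcal E$ has a minimizer, it has one in $C^N$.
\end{cor}
\begin{proof}
The map $\Pi_C$ fixes each $R_i$ and increases no distance.
\end{proof}

This covers medians, $k$-means, and Dirichlet or total-variation smoothing on graphs.
With $N=1$, it shows that any descent step for the barycenter may be followed by $\Pi_C$, which is the role of the clip in~\cite{Afh26}.

\paragraph{Projected gradient descent without curvature constants.}
In positive curvature, analyses of projected gradient methods have to account for the expansion caused by the projection, which leads to assumptions involving the curvature and the diameter~\cite{WTH+23}.
With $\Pi_C$ there is no such error.
For compact $C$ we extend $\Pi_C$ by continuity to positive semidefinite matrices, so that the next algorithm is defined at every step size.

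\begin{cor}\label{Cor:regret}
Let $C\subseteq\PD$ be compact and BW-convex, with BW diameter $D>0$.
Let $f_1,\dots,f_N$ be differentiable, convex along geodesics in $C$, and such that $\|\overline\nabla f_k(S)\|_S\le L$ on $C$.
From any $S_1\in C$, set
\[
S_{k+1}=\Pi_C(M_kS_kM_k),\qquad M_k=I-2\eta\nabla f_k(S_k),\qquad\eta=D/(L\sqrt N).
\]
Then $\sum_{k=1}^N\big(f_k(S_k)-f_k(Q)\big)\le DL\sqrt N$ for every $Q\in C$.
\end{cor}
\begin{proof}
Put $T=T_{S_k,Q}$ and $G=\nabla f_k(S_k)$.
Use non-expansiveness, and then the factors $M_kS_k^{1/2}$ and $TS_k^{1/2}$ of $M_kS_kM_k$ and $Q$:
\begin{align*}
\B(S_{k+1},Q)\le\|(M_k-T)S_k^{1/2}\|_{\mathrm F}^2
&=\B(S_k,Q)+2\eta\la G,\dot\gamma_{S_k,Q}(0)\ra+4\eta^2\tr[GS_kG]\\
&\le\B(S_k,Q)-2\eta\big(f_k(S_k)-f_k(Q)\big)+\eta^2L^2 .
\end{align*}
Summing over $k$ bounds the regret by $D^2/(2\eta)+\eta L^2N/2=DL\sqrt N$.
\end{proof}

\section{Conclusion}
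The non-expansiveness of eigenvalue clipping is one case of a general fact.
Every closed BW-convex set has a canonical non-expansive retraction, and no other closed set has any non-expansive retraction.
What is special about the spectral interval is that this retraction coincides with the nearest-point map.
For unitarily invariant sets, convexity can be read from the spectrum, and the retraction is a relative-entropy projection.

Two questions remain open.
The first is whether the closed non-expansive retracts of the full Wasserstein space have a similar description.
Our argument uses the differentiability of $\B$, and its analogue fails when Kantorovich potentials are not unique.
The second is whether $\Pi_C$ can be computed at a linear rate for general $C$, in place of the sublinear rate of Proposition~\ref{Prop:compute}.

\appendix

\section{The Nearest-Point Map Can Be Expansive}\label{App:nearest}
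The first example is an instance of the invariant matrix projection problem of~\cite{BRT25}.

\begin{example}[No uniform continuity]\label{Ex:diag}
Let $C$ be the set of diagonal matrices in $\mathrm{PD}(2)$.
For small $\eps>0$, let
\[
R_\pm=\begin{pmatrix}1\pm\eps&\sqrt{1-2\eps^2}\\ \sqrt{1-2\eps^2}&1\mp\eps\end{pmatrix},\qquad
N_\pm=I+\eps\begin{pmatrix}\pm1&1\\1&\mp1\end{pmatrix}.
\]
In dimension two, $\F(R,S)^2=\tr[RS]+2\sqrt{\det(RS)}$.
Since $\det R_\pm=\eps^2$,
\[
\B(R_\pm,\diag(x^2))=2+|x|^2-2\sqrt{x^\top N_\pm x}.
\]
The unique minimizer over $x\in(0,\infty)^2$ is the positive top eigenvector of $N_\pm$, scaled so that $|x|^2=1+\sqrt2\,\eps$.
Its polar angle is $\pi/8$ for $R_+$ and $3\pi/8$ for $R_-$.
The two nearest points are therefore at BW distance at least $2\sin(\pi/8)$, whereas $\dbw(R_+,R_-)\to0$ as $\eps\to0$.
\end{example}

\begin{example}[A unitarily invariant set]\label{Ex:spec}
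Let $C=\{S\in\mathrm{PD}(2):m_{1/2}(S)\ge1\}$, which is BW-convex by Corollary~\ref{Cor:floor}.
It is also convex in the ordinary sense, because $m_{1/2}$ is the geometric mean of the concave functions $\sqrt{\det S}$ and $\tr S/2$.
As $\B(P,\cdot)$ is strictly convex~\cite{BJL19}, nearest points are unique.
So the nearest-point map commutes with unitary conjugation and sends diagonal matrices to diagonal matrices.

On diagonal matrices, in the coordinates \eqref{Eq:pq}, it is the Euclidean projection onto the convex set $\{p\ge(1+q^4)^{1/4}\}$.
Fix a boundary point $(p,q)$ with $q>0$.
For small $s>0$, it is the projection of $(p_s,q_s)=(p-sp^3,\,q+sq^3)$.
In these coordinates, $\Delta_{12}=8/(p^{-2}+q^{-2})$.
The function $s\mapsto p_s^{-2}+q_s^{-2}$ is strictly convex and has zero derivative at $s=0$.
Hence $\Delta_{12}$ is strictly smaller at $(p_s,q_s)$ than at its projection.
By \eqref{Eq:speed}, the nearest-point map strictly increases the speed of the rotation through $(p_s,q_s)$.
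\end{example}

\section{Verification of the Closed Forms}\label{App:closed}
For each row of Table~\ref{Tab} we check that the proposed output $S$ solves \eqref{Eq:VI}.
By \eqref{Eq:tangent} with $P'=S'=Q$, this gives condition (iv) of Theorem~\ref{Thm:main}.
So the set is BW-convex and $S=\Pi_C(P)$.
Below, $Q\in C$ and $T=T_{S,Q}$.
In the last three rows we may assume that $t>0$, so that the constraint is tight at $S$.

\emph{Clipping.}
If $S=\mathrm{clip}_{a,b}(P)$, then $P-S=E_+-E_-$, where $E_+,E_-\ge0$ are supported on the eigenspaces of $S$ for $b$ and for $a$.
By \eqref{Eq:Tbounds},
\[
\la P-S,I-T\ra\ge\tr E_+\Big(1-\sqrt{\lambda_{\max}(Q)/b}\Big)+\tr E_-\Big(\sqrt{\lambda_{\min}(Q)/a}-1\Big).
\]
For a fixed interval both terms are non-negative; this is the computation in~\cite{Afh26}.
For adaptive clipping, $b=\kappa_0a$, and continuity provides an $a$ with $\tr S=\tr P$.
Then $\tr E_+=\tr E_-$, and the sum is non-negative because $\lambda_{\max}(Q)\le\kappa_0\lambda_{\min}(Q)$.

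\emph{Twirling.}
The matrix $I-T$ commutes with $\mathcal U$ because $S$ and $Q$ do.
The twirl is the orthogonal projection onto the commutant, so the inner product in \eqref{Eq:VI} is zero.

\emph{Diagonal loading.}
The inner product is $t(\tr T-d)$.
Since $(\det T)^2=\det Q/\det S\ge1$, it is non-negative by the AM--GM inequality.

\emph{Linear shrinkage.}
Here $t<1$ and $P-S=\frac t{1-t}\big(S-(\tr S/d)I\big)$.
The inner product is a positive multiple of $\tr S\,\tr T/d-\F(S,Q)$.
The constraints give
\[
\tr T/d\ \ge\ (\det Q/\det S)^{1/(2d)}\ \ge\ \sqrt{\tr Q/\tr S},
\]
and the claim follows from $\F(S,Q)\le\sqrt{\tr S\,\tr Q}$.

\emph{Lyapunov damping.}
The equation reads $AS+SA=P$ with $A=\frac12I+tH>0$, so its solution is positive definite.
Taking traces gives $2t\tr[HS]\le\tr P$, so a feasible $t$ exists.
The inner product is $2t\,(1-\mathrm{Re}\tr[HTS])$.
By the Cauchy--Schwarz inequality, $|\tr[HTS]|^2\le\tr[HQ]\tr[HS]\le1$.

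\section{Other Metrics with a Convex Action}\label{App:general}
For compact sets, the existence of a retraction does not depend on the formulas of the BW metric.

\begin{theorem}\label{Thm:general}
Let $\mathcal O\subseteq\R^n$ be open and convex.
Let $g$ be a smooth Riemannian metric on $\mathcal O$ such that $(x,u)\mapsto g_x(u,u)$ is jointly convex.
Let $C\subset\mathcal O$ be nonempty and compact, and suppose that any two of its points are joined by a minimizing geodesic of $\mathcal O$ lying in $C$.
Then there is a non-expansive retraction of $(\mathcal O,g)$ onto $C$.
\end{theorem}

The hypothesis on $g$ holds whenever the inverse metric tensor is concave in $x$, because $g_x(u,u)=\sup_\xi\,[2\xi(u)-g_x^{-1}(\xi,\xi)]$.
This includes all of Petz's monotone metrics~\cite{Pet96}, whose inverse tensors are operator means of left and right multiplication by the base point.
It also includes the discrete transport metric of Maas~\cite{Maa11} on the open simplex.

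\begin{proof}
The squared distance $\delta(x,y)$ is the infimum of the convex functional $\int_0^1g_\gamma(\dot\gamma,\dot\gamma)\,dt$ over paths from $x$ to $y$.
Hence $\delta$ is jointly convex.

Let $\gamma:[0,1]\to C$ be a minimizing geodesic from $x$ to $y$, and put $u_{xy}=\dot\gamma(0)$ and $u_{yx}=-\dot\gamma(1)$.
For small $h,h'$, the energy of the path $\gamma(t)+(1-t)h+th'$ is an upper bound for $\delta(x+h,y+h')$.
By the first variation formula, this energy equals
\[
\delta(x,y)-2g_x(u_{xy},h)-2g_y(u_{yx},h')+o(|h|+|h'|).
\]
So the linear part of this expression is the only subgradient of $\delta$ at $(x,y)$.
It follows that $\gamma$ is determined by its endpoints, and that
\begin{equation}\label{Eq:gentangent}
\delta(z,z')\ge\delta(x,y)-2g_x(u_{xy},z-x)-2g_y(u_{yx},z'-y)\qquad\text{for all }z,z'\in\mathcal O .
\end{equation}
By uniqueness and the Arzel\`a--Ascoli theorem, these geodesics depend continuously on their endpoints.
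Thus $C$ is contractible.

By compactness there is an $r>0$ with the following property.
For each $z$ at distance less than $r$ from $C$, the ball of radius $2r$ about $z$ is a normal neighborhood on which $\delta(z,\cdot)$ is smooth and strictly convex along geodesics.
Such a $z$ has a unique nearest point $\mathrm n(z)\in C$, because the midpoint of two distinct nearest points would be nearer.
The map $\mathrm n$ is continuous by compactness.
So $C$ is a compact, contractible retract of an open subset of $\R^n$.
By the Lefschetz theorem, every continuous self-map of $C$ has a fixed point.

Now fix any $z\in\mathcal O$.
For small $\eps>0$, the map $x\mapsto\mathrm n(\exp_x(\eps(z-x)))$ is defined on all of $C$, with each geodesic step shorter than $r$.
Let $x=\Pi(z)$ be a fixed point.
Then $x$ minimizes the squared distance to $\exp_x(\eps(z-x))$ over $C$, and the gradient of that function at $x$ is $-2\eps(z-x)$.
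Therefore
\[
g_x(u_{xy},z-x)\le0\qquad\text{for all }y\in C .
\]
Inserting this into \eqref{Eq:gentangent}, with $y=\Pi(z')$, gives $\delta(\Pi(z),\Pi(z'))\le\delta(z,z')$.
If $z\in C$, the choice $y=z'=z$ in \eqref{Eq:gentangent} gives $\delta(\Pi(z),z)\le0$.
So $\Pi$ is a non-expansive retraction.
\end{proof}

\end{document}
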